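\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prune}{\textsc{Prune-Block}\xspace}
\newcommand{\Descend}{\textsc{Descend}\xspace}
\newcommand{\Hier}{\textsc{Hierarchical-Sampling}\xspace}
\newcommand{\Scaled}{\textsc{Scaled-Thresholding}\xspace}

\begin{document}

\title{Submodular Thresholding with Logarithmic Adaptivity and\\
Subpolynomial Dependence on the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many parallel algorithms for submodular optimization rest on one primitive:
given a threshold $\tau$, find a set whose elements gain at least
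$(1-\eps)\tau$ on average and to which no other element adds $\tau$. The
\textsc{Threshold-Sampling} algorithm of Fahrbach, Mirrokni and Zadimoghaddam
solves this problem in $O(\log(n)/\eps)$ adaptive rounds, and its later
refinements have the same adaptivity. We ask whether the factor $1/\eps$ is
inherent, and show that it is not.

Our main result is an algorithm for monotone submodular functions that uses
$h\log(n)$ rounds and $hn$ expected queries, where
$h=2^{O(\sqrt{\log(1/\eps)\log\log(1/\eps)})}=\eps^{-o(1)}$. For polynomially
bounded integer values, it solves the problem with no error at all in $n^{o(1)}$
rounds. The same method finds a maximal independent set in a hypergraph with
polynomially many edges of arbitrary size in parallel time
$2^{O(\sqrt{\log(n)\log\log(n)})}$. We also prove that some dependence on
$\eps$ is necessary, and that exact thresholding of real-valued functions needs
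polynomially many rounds.
\end{abstract}

\section{Introduction}

The adaptivity of an algorithm is the number of sequential rounds in which it
queries its objective function, when the queries of one round are answered in
parallel. Balkanski and Singer~\cite{BS18} introduced this measure for
submodular maximization. Soon afterwards, three groups showed that
$O(\log(n)/\eps^2)$ rounds suffice for a $(1-1/e-\eps)$-approximation under a
cardinality constraint~\cite{BRS19a,EN19,FMZ19a}.

Fahrbach, Mirrokni and Zadimoghaddam~\cite{FMZ19a} isolated the task at the
center of their algorithm as a problem in its own right. Given a threshold
$\tau$, the task is to select elements with average marginal gain at least
$(1-\eps)\tau$ until the budget is full or every remaining marginal gain is
below $\tau$. We call this the \emph{threshold problem}. Their
\textsc{Threshold-Sampling} algorithm solves it in $O(\log(n)/\eps)$ rounds, and
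they use it for maximization, for estimating the optimum, and for submodular
cover. It has since become a standard subroutine~\cite{FMZ19b,CDK21,CGW23}.

The factor $1/\eps$ has a simple source. A round adds random candidates until an
$\eps$-fraction of the candidates has fallen below the threshold, so it can only
promise to eliminate that fraction. The round could go further and then delete
the selected elements of low gain, but deleting them may revive the candidates
that were just eliminated. One might expect a polynomial dependence to be
unavoidable, since Li, Liu and Vondr\'ak~\cite{LLV20} proved that it is
unavoidable for $(1-1/e-\eps)$-approximate maximization. In this paper we ask how
the adaptivity of a \emph{single} threshold depends on $\eps$. We show that the
dependence is smaller than every power of $1/\eps$.

\subsection{Results and Techniques}

Our main result (Theorem~\ref{thm:main}) solves the threshold problem with high
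probability in
\[
  \log(n)\cdot 2^{O\left(\sqrt{\log(1/\eps)\log\log(1/\eps)}\right)}
\]
adaptive rounds. The expected number of queries per element is bounded by the
second factor. Thus, when $1/\eps$ is a small power of $n$, thresholding takes
$n^{o(1)}$ rounds, whereas maximization to the same accuracy takes
$n^{\Omega(1)}$ rounds by~\cite{LLV20}. For $\eps<1/n$ the theorem gives a better
bound, which lets us remove the error for integer-valued functions
(Corollary~\ref{cor:exact}). Finding a maximal independent set in a hypergraph is
a special case of exact thresholding. For $n$ vertices and $m$ edges we obtain
parallel time $\log^{O(1)}(mn)\cdot2^{O(\sqrt{\log(n)\log\log(mn)})}$
(Corollary~\ref{cor:mis}).

We work with the \emph{cost} of a set, which measures how far its value falls
short of a linear function. Costs are supermodular. Our first ingredient is the
\Prune algorithm in Section~\ref{sec:prune}. It tests whether a block of
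candidates can be made cheap by deleting a small fraction of its elements.
Choosing the deletions is a submodular cover problem, so it can be approximated
within a factor $K=\operatorname{polylog}(1/\eps)$ in few rounds.

Our main technical contribution is the \Hier algorithm in
Section~\ref{sec:hier}, which makes progress when this test fails. It splits the
failed block into $B$ sub-blocks and processes them in order, allowing a
fraction of deletions that is $K$ times smaller. If every sub-block passed, their
repairs together would repair the whole block, so one of them must fail. After
$L$ levels we reach a failed block that has shrunk by a factor of
$B^L\approx1/\eps$. We can afford to add this block without deleting anything,
and its failure shows that doing so eliminates about a $K^{-L}$ fraction of
\emph{all} candidates. The descent takes about $LBK$ rounds. Balancing $B$
against $K^L$ gives the bound. Section~\ref{sec:scaling} reduces the threshold
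problem to $O(\log(1/\eps))$ calls to this algorithm, and
Section~\ref{sec:applications} gives the applications.

Finally, in Section~\ref{sec:lower} we prove that polynomial-query algorithms
need
\[
  \Omega\left(\min\left\{\frac{\log(1/\eps)}{\log\log(1/\eps)},\
  \left(\frac{n}{\log(n)}\right)^{1/3}\right\}\right)
\]
rounds. We do not close the gap between the two bounds. A polylogarithmic
dependence on $1/\eps$, with efficient parallel computation between rounds, would
place hypergraph maximal independent set in RNC.

\subsection{Related Work}

The guarantee of \textsc{Threshold-Sampling}~\cite{FMZ19a} on the average gain
holds in expectation. Chen, Dey and Kuhnle~\cite{CDK21} gave an algorithm for
which it holds with high probability, using the adaptive sequencing technique
of~\cite{BRS19b}. Cervenjak, Gan and Wirth~\cite{CGW23} reduced the expected
number of queries to $O(n+\log(n)/\eps)$, which is better than our query bound.
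All three algorithms use $O(\log(n)/\eps)$ rounds, the best previous bound that
we know of. For constant $\eps$, trying logarithmically many thresholds in
parallel gives a constant-factor approximation for maximization. Hence the factor
$\log(n)$ is necessary up to a factor of $\log\log(n)$ by~\cite{BS18}.

Whether hypergraph maximal independent set is in RNC is an old
question~\cite{BL90,KR90}. Karp, Upfal and Wigderson~\cite{KUW88} gave an
algorithm with $O(\sqrt n)$ rounds. Polylogarithmic time is known when the edges
have bounded size~\cite{BL90,Kel92,Har19}. Bercea, Goyal, Harris and
Srinivasan~\cite{BGHS17} achieved time $n^{o(1)}$ for edges of arbitrary size
when $m\le n^{\log\log(n)/(8(\log\log\log(n))^2)}$. Harris~\cite{Har19} gave a
deterministic algorithm with time $\exp(O(\log(mn)/\log\log(mn)))$. To our
knowledge these are the best previous bounds for general hypergraphs. Our
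algorithm is randomized, and it takes time $n^{o(1)}$ for all
$m\le2^{n^{o(1)}}$.

The inner loop of \Prune is the sample-and-filter step of~\cite{BS18}, applied to
deletions. The idea that failures in a random sequence predict failures among
all candidates goes back to~\cite{KUW88} and also underlies~\cite{FMZ19a,BRS19b}.
Our lower bound follows the scheme of~\cite{KUW88,BS18,LLV20}, in which each
round reveals one layer of a random partition.

\section{Preliminaries}
\label{sec:prelim}

Let $N$ be a ground set of size $n\ge2$, and let
$\Delta(T,S)=f(S\cup T)-f(S)$. Throughout, $f$ is nonnegative, monotone and
submodular, and is given by an evaluation oracle. We may assume $f(\emptyset)=0$,
since subtracting $f(\emptyset)$ only strengthens our guarantees. We write
$\mathcal U(A,t)$ for the uniform distribution on $t$-element subsets of $A$, and
$(z)_+=\max\{z,0\}$. Logarithms are to base two.

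\begin{definition}
\label{def:threshold}
Given $f$, a budget $k$, a threshold $\tau>0$ and an error $\eps\in[0,1)$, the
\emph{threshold problem} asks for a set $S$ with $|S|\le k$ such that:
\begin{enumerate}
\item $f(S)\ge(1-\eps)\tau|S|$.
\item If $|S|<k$, then $\Delta(x,S)<\tau$ for all $x\in N$.
\end{enumerate}
\end{definition}

For a set function $C$, write $C(T\mid S)=C(S\cup T)-C(S)$.

\begin{definition}
An \emph{$M$-bounded cost function} is a function $C:2^N\to\mathbb R$ with
$C(\emptyset)=0$ such that
\[
  0\le C(x\mid S)\le C(x\mid S')\le M
  \qquad\text{whenever } S\subseteq S' \text{ and } x\notin S'.
\]
An element $x\notin S$ is \emph{blocked} by $S$ if $C(x\mid S)>1$. A set $S$ is
\emph{saturated} if $C(S)\le2|S|$ and $S$ blocks every element outside it.
\end{definition}

An element blocked by $S$ is blocked by every superset of $S$ that does not
contain it. We use the following standard Chernoff bounds, which follow by
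coupling with independent variables.

\begin{lemma}
\label{lem:chernoff}
Let $I_1,I_2,\dots$ be indicator random variables.
\begin{enumerate}
\item If each equals $1$ with probability at most $p$ given the past, and
$a\ge6pw$, then $\Pr(I_1+\dots+I_w\ge a)\le2^{-a}$.
\item If each equals $1$ with probability at least $1/3$ given the past, then
with probability at least $1-\delta$ there are $s$ ones among the first
$O(s+\log(1/\delta))$ variables.
\end{enumerate}
\end{lemma}

We also use one call to an existing algorithm with constant error. The following
is Theorem~2 of~\cite{CDK21} with budget $n$, error $1/3$ and threshold $2\tau$.

\begin{lemma}[\cite{CDK21}]
\label{lem:cdk}
\textsc{ThresholdSeq} uses $O(\log(n/\delta))$ rounds and $O(n)$ expected
queries. With probability at least $1-\delta$, it returns a set $S$ with
$f(S)\ge\tau|S|$ and $\Delta(x,S)<2\tau$ for all $x\in N$.
\end{lemma}

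\section{\Prune Algorithm}
\label{sec:prune}

The \Prune algorithm receives a current solution $S$ and a block $T$ of $w$ other
elements. It either deletes few elements and brings the cost of the block close
to $\beta w$, or proves that $b$ deletions cannot achieve cost $\beta w$. It works
in \emph{epochs}, each of which halves the \emph{excess} $C(V\mid S)-\beta w$ of
the surviving set $V$. Within an epoch it deletes random elements among those
whose individual removal would save more than a cutoff $\theta$. These elements
form the set
\[
  Q_\theta(V)=\{x\in V: C(x\mid S\cup(V\setminus\{x\}))>\theta\}.
\]
By supermodularity, $Q_\theta(V')\subseteq Q_\theta(V)$ whenever
$V'\subseteq V$.

\begin{algorithm}[H]
\caption{\Prune}
\textbf{Input:} disjoint sets $S$ and $T$ with $|T|=w$, integer $1\le b\le w$,
target $\beta\ge0$, slack $0<\eta\le1$
\begin{algorithmic}[1]
\State Initialize $V\gets T$
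\While{$C(V\mid S)-\beta w>\eta w$} \Comment{Epoch}
  \State Set $\Gamma\gets C(V\mid S)-\beta w$ and $\theta\gets\Gamma/(4b)$
  \While{$C(V\mid S)-\beta w>\Gamma/2$}
    \State Set $Q\gets Q_\theta(V)$
    \If{$Q=\emptyset$} \Return \texttt{reject} \EndIf
    \If{$|Q|\le b$} set $R\gets Q$
    \Else
      \Repeat
        \State Draw $R\sim\mathcal U(Q,b)$
      \Until{$C(V\mid S)-C(V\setminus R\mid S)\ge\Gamma/16$ or
             $|Q_\theta(V\setminus R)|\le3|Q|/4$} \label{line:useful}
    \EndIf
    \State Update $V\gets V\setminus R$ \Comment{Deletion step}
  \EndWhile
\EndWhile
\State \Return $V$
\end{algorithmic}
\end{algorithm}

We call a draw \emph{useful} if it satisfies the condition on
Line~\ref{line:useful}.

\begin{lemma}
\label{lem:prune}
Let $C$ be an $M$-bounded cost function with $M\ge1$, and let
$\kappa=(1+\log(M/\eta))(10+3\log(w/b))$. Then \Prune has the following
properties:
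\begin{enumerate}
\item If it returns $V$, then $|T\setminus V|\le\kappa b$ and
$C(V\mid S)\le(\beta+\eta)w$.
\item If it rejects, then $C(U\mid S)>\beta w$ for every $U\subseteq T$ with
$|T\setminus U|\le b$.
\item It makes at most $\kappa$ deletion steps, and each draw is useful with
probability at least $1/3$ given the past. It uses one round per draw and
$O(\kappa)$ other rounds, each with $O(w)$ queries.
\end{enumerate}
\end{lemma}

\subsection{Analysis of \Prune Algorithm}

\begin{lemma}
\label{lem:useful}
Each draw is useful with probability at least $1/3$.
\end{lemma}

\begin{proof}
Expose $R$ in a uniformly random order $r_1,\dots,r_b$. Let
$Q_i=Q_\theta(V\setminus\{r_1,\dots,r_i\})$, so that
$Q=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_b$. Let $Y$ count the indices with
$r_i\in Q_{i-1}$. Each such deletion saves more than $\theta$, and no deletion
increases the cost. Hence deleting $R$ saves at least $\theta Y$. Moreover,
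\[
  \Pr(r_i\in Q_{i-1})=\frac{\E[|Q_{i-1}|]}{|Q|-i+1}\ge\frac{\E[|Q_b|]}{|Q|}.
\]
The nonnegative variable $Z=1+|Q_b|/|Q|-Y/b$ therefore has mean at most $1$. If
the draw is not useful, then $\theta Y<\Gamma/16=\theta b/4$ and
$|Q_b|>3|Q|/4$, so $Z>3/2$. By Markov's inequality, this has probability at most
$2/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
The initial excess is at most $Mw$, and an epoch begins only if the excess is
more than $\eta w$. Thus there are at most $1+\log(M/\eta)$ epochs. Within an
epoch, $Q$ only shrinks. At most $8$ steps save $\Gamma/16$ or more. At most
$1+3\log(w/b)$ steps begin with $|Q|>b$ and shrink $Q$ by a factor of $3/4$. At
most one step has $|Q|\le b$, because $Q$ is empty afterwards. Hence there are at
most $\kappa$ deletion steps, each removing at most $b$ elements. The stopping
condition now gives Property~1.

For Property~2, consider the set $V$ at the moment of rejection, and let
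$|T\setminus U|\le b$. We can obtain $V\cap U$ from $V$ by deleting at most $b$
elements. Since $Q_\theta(V)=\emptyset$, supermodularity implies that each of
these deletions saves at most $\theta$. Therefore,
\[
  C(U\mid S)\ge C(V\cap U\mid S)\ge C(V\mid S)-b\theta
  >\beta w+\Gamma/2-\Gamma/4>\beta w.
\]
Property~3 follows from Lemma~\ref{lem:useful}, since the cost of a subset
$V'\subseteq T$ and the set $Q_\theta(V')$ can be computed together in one round
of $O(w)$ queries.
\end{proof}

\section{\Hier Algorithm}
\label{sec:hier}

We now show how to compute a saturated set. We may increase $M$, so we assume
that it exceeds a sufficiently large absolute constant $M_0$. Set
\[
  \Lambda=\lceil\log(M)\rceil,\quad
  D=\lceil\log(\min\{8M,n\})\rceil,\quad
  K=2^{\lceil3\log(\Lambda)\rceil},\quad
  L=\left\lceil\sqrt{D/\log(K)}\right\rceil,\quad
  B=2^{\lceil D/L\rceil}.
\]
For each level $\ell=0,1,\dots,L$, define
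\[
  \gamma_\ell=\frac{1}{8K^{\ell+1}},\qquad
  \beta_\ell=\frac32-(\ell+1)\eta,\qquad\text{where }\eta=\frac1{2(L+1)}.
\]
These satisfy $K\gamma_\ell=\gamma_{\ell-1}$, $\beta_\ell+\eta=\beta_{\ell-1}$
and $\beta_L=1$. Finally, let $\rho=\gamma_L/12$, and let $w_*$ be the least
power of two with
\begin{equation}
\label{eq:wstar}
  \gamma_Lw_*\ge2L\log(B)+2.
\end{equation}

The algorithm maintains a solution $S$, a set of candidates $A$, and a window
length $W\ge w_*$ that is a power of two. It draws a random window of $W$
candidates and tries to prune it. If this succeeds, it adds the result and
doubles $W$. Otherwise it calls \Descend, filters the candidates, and halves $W$.
The successes pay for the elements that \Descend adds without checking their
cost.

Blocks at level $\ell$ have length $w_\ell=\max\{w_*,W/B^\ell\}$. We write
$\Prune_\ell(S,T)$ for the call with parameters $b=\gamma_\ell w_\ell$,
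$\beta_\ell$ and $\eta$. All lengths and all values of $b$ are powers of two and
at least $1$. In these calls $\log(w/b)\le3+(L+1)\log(K)=O(\Lambda)$ and
$\log(M/\eta)=O(\Lambda)$. Hence $\kappa=O(\Lambda^2)$, and $\kappa\le K$ by our
choice of $M_0$.

\begin{algorithm}[H]
\caption{\Hier}
\textbf{Input:} evaluation oracle for an $M$-bounded cost function $C$
\begin{algorithmic}[1]
\State Initialize $S\gets\emptyset$, $A\gets N$, $W\gets w_*$
\While{$|A|\ge2w_*$} \Comment{Attempt}
  \State Set $W\gets\min\{W,2^{\lfloor\log(|A|/2)\rfloor}\}$ \label{line:cap}
  \State Draw a uniformly random sequence $T$ of $W$ distinct elements of $A$
  \If{$\Prune_0(S,T)$ returns a set $V$}
    \State Update $S\gets S\cup V$, $A\gets A\setminus V$, $W\gets2W$
  \Else
    \State Set $S'\gets\Descend(S,T)$
    \State Filter $A'\gets\{x\in A\setminus S': x\text{ is not blocked by }S'\}$
           \label{line:filter}
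    \If{$|A'|\le(1-\rho)|A|$} \Comment{Otherwise the attempt is discarded}
      \State Update $S\gets S'$, $A\gets A'$, $W\gets\max\{W/2,w_*\}$
    \EndIf
  \EndIf
\EndWhile
\For{$x\in A$ in turn}
  \If{$x$ is not blocked by $S$} update $S\gets S\cup\{x\}$ \EndIf
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\Descend}
\textbf{Input:} a copy of the solution $S$, a window $T$ rejected by
$\Prune_0(S,T)$
\begin{algorithmic}[1]
\For{$\ell=1$ to $L$}
  \State Split $T$ into consecutive blocks of length $w_\ell$
  \For{each block $T'$ in order}
    \If{$\Prune_\ell(S,T')$ returns a set $V$} update $S\gets S\cup V$
    \Else{} set $T\gets T'$ and \textbf{break}
    \EndIf
  \EndFor
\EndFor
\For{$y\in T$ in order} \Comment{$T$ is now a leaf} \label{line:leaf}
  \If{$w_L>w_*$ or $y$ is not blocked by $S$} update $S\gets S\cup\{y\}$ \EndIf
\EndFor
\State \Return $S$
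\end{algorithmic}
\end{algorithm}

The loop on Line~\ref{line:leaf} of \Descend makes no queries if $w_L>w_*$, and
it takes $w_*$ rounds otherwise.

\begin{theorem}
\label{thm:saturate}
For any $M$-bounded cost function, \Hier terminates with probability $1$ and
returns a saturated set. For some
\[
  H=\Lambda^{O(1)}\cdot2^{O(\sqrt{D\log(\Lambda)})},
\]
it makes at most $Hn$ queries in expectation, and for every $0<\delta\le1/2$ it
uses at most $H\log(n/\delta)$ rounds with probability at least $1-\delta$.
\end{theorem}

\subsection{Analysis of \Hier Algorithm}

We first show that a rejection propagates to a leaf, where it forces many
elements to be blocked.

\begin{lemma}
\label{lem:descend}
In each call to \Descend, some block is rejected at every level. Let
$y_1,\dots,y_{w_L}$ be the resulting leaf, and let $S_i$ be the solution just
before $y_i$ is considered. Then $y_i$ is blocked by $S_i$ for more than
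$\gamma_Lw_L$ indices $i$.
\end{lemma}

\begin{proof}
Suppose that $T$ was rejected at level $\ell-1$ with solution $S$, and that all of
its blocks at level $\ell$ return sets $V_1,\dots,V_j$, where
$j=w_{\ell-1}/w_\ell$. Let $U$ be their union. Property~1 of
Lemma~\ref{lem:prune} gives
\begin{align*}
  |T\setminus U|&\le jK\gamma_\ell w_\ell=\gamma_{\ell-1}w_{\ell-1},\\
  C(U\mid S)&=\sum_{i=1}^jC(V_i\mid S\cup V_1\cup\dots\cup V_{i-1})
  \le j(\beta_\ell+\eta)w_\ell=\beta_{\ell-1}w_{\ell-1}.
\end{align*}
This contradicts Property~2 for $T$, so the first claim follows by induction.

Now let $U$ consist of the elements $y_i$ that are not blocked by $S_i$. All of
them are added, so $S_i$ contains $S_1\cup(U\cap\{y_1,\dots,y_{i-1}\})$. By
supermodularity,
\[
  C(U\mid S_1)\le\sum_{y_i\in U}C(y_i\mid S_i)\le w_L=\beta_Lw_L.
\]
The leaf was rejected with solution $S_1$, so $U$ omits more than $\gamma_Lw_L$
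of its elements.
\end{proof}

Next we show that the leaf is representative of all the candidates. This needs
care, because the leaf is selected by tests that look at its elements. The key
point is that, once the \emph{position} of the leaf is fixed, the solution on
reaching it depends only on earlier elements of the window.

\begin{lemma}
\label{lem:discard}
Conditioned on the state after Line~\ref{line:cap}, an attempt is discarded with
probability at most $w_*/(2W)\le1/2$.
\end{lemma}

\begin{proof}
The positions in the window form a tree of blocks with $W/w_L\le B^L$ leaves.
Give each node of this tree its own random seed for \Prune, independent of the
window.

Fix a leaf position $p$ and define a \emph{virtual run} as follows. For
$\ell=1,\dots,L$, call $\Prune_\ell$ on the left siblings of the level-$\ell$
ancestor of $p$, in order. Add the returned set after each successful call, and
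add nothing after a rejection. Then process the leaf at $p$ as on
Line~\ref{line:leaf} of \Descend. Denote its elements by $y_i$ and the
intermediate solutions by $S_i$. Rejected calls do not change the solution.
Hence, if the actual descent ends at $p$, it has the same sets $S_i$ as the
virtual run.

In the virtual run, $S_i$ is determined by the seeds and the elements of the
window before $y_i$. Given these, $y_i$ is uniform among at least
$|A|-W\ge|A|/2$ candidates. Let $I_i$ indicate that $S_i$ blocks $y_i$ and blocks
fewer than $\rho|A|$ elements of $A$ in total. Then $I_i=1$ with conditional
probability at most $2\rho=\gamma_L/6$. By Lemma~\ref{lem:chernoff},
\begin{equation}
\label{eq:leaf}
  \Pr\left(\sum_{i=1}^{w_L}I_i\ge\gamma_Lw_L\right)\le2^{-\gamma_Lw_L}.
\end{equation}

Suppose that the attempt is discarded and its descent ends at $p$. An element
blocked by $S_i$ either belongs to $S'$ or is blocked by $S'$, so it is not in
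$A'$. Since $|A\setminus A'|<\rho|A|$, every $S_i$ blocks fewer than $\rho|A|$
elements of $A$. Lemma~\ref{lem:descend} then shows that the event
in~\eqref{eq:leaf} occurs for $p$.

Let $z=w_L/w_*\ge1$. By~\eqref{eq:wstar}, we have
$\gamma_Lw_L\ge2L\log(B)+1+\log(z)$. A union bound over $p$ shows that the
attempt is discarded with probability at most
\[
  B^L2^{-\gamma_Lw_L}\le\frac{1}{2B^Lz}=\frac{w_*}{2B^Lw_L}\le\frac{w_*}{2W}.
  \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:credit}
The output of \Hier is saturated.
\end{lemma}

\begin{proof}
An element leaves $A$ only when it is selected or blocked. After the final scan,
every unselected element is therefore blocked. For the cost, call $2|S|-C(S)$ the
\emph{credit}. We claim that between attempts
\begin{equation}
\label{eq:credit}
  2|S|-C(S)\ge(W-w_*)/4\ge0.
\end{equation}
This holds initially and is preserved by Line~\ref{line:cap}.

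A set returned at level $\ell$ has size at least
$(1-K\gamma_\ell)w_\ell\ge7w_\ell/8$ and marginal cost at most $3w_\ell/2$. Adding
it raises the credit by at least $w_\ell/4$. In particular, a success at level
$0$ pays for doubling $W$. Adding an element that is not blocked also raises the
credit.

The credit can therefore fall only when a leaf with $w_L>w_*$ is added. In that
case $w_L=W/B^L$, so $B^L<W\le n$. Since $B^L\ge\min\{8M,n\}$, it follows that
$B^L\ge8M$. The leaf costs at most $Mw_L\le W/8$, and halving $W$ lowers the
required credit by exactly $W/8$. This proves~\eqref{eq:credit}. The final scan
does not lower the credit, so $C(S)\le2|S|$ at termination.
\end{proof}

A \emph{phase} is a sequence of discarded attempts followed by one attempt that
is not discarded. All attempts in a phase start from the same state after
Line~\ref{line:cap}. A phase is \emph{shrinking} if it removes at least a
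$\rho$-fraction of $A$.

\begin{lemma}
\label{lem:phases}
There are $O(\log(n)/\rho)$ phases. After a phase that is not shrinking, the next
phase has twice its window length.
\end{lemma}

\begin{proof}
There are $O(\log(n)/\rho)$ shrinking phases. Any other phase ends with a success
at level $0$ and satisfies $7W/8\le|V|<\rho|A|$. Since $\rho\le1/96$, the doubled
window is at most half the size of the new candidate set. Thus
Line~\ref{line:cap} does not reduce it.

Consider the potential $\log(|A|/W)$, which lies between $1$ and $\log(n)$ in
every phase. It falls by at least $1$ after a phase that is not shrinking. After
a shrinking phase it rises by at most $1$. Indeed, either the new window length
is at least $W/2$, or it is set by the cap on Line~\ref{line:cap}, and then the
new potential is less than $2$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saturate}]
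Correctness is Lemma~\ref{lem:credit}. By Lemmas~\ref{lem:chernoff},
\ref{lem:discard} and~\ref{lem:phases}, there are $O(\log(n/\delta)/\rho)$
attempts with probability at least $1-\delta/2$. Each attempt makes at most
$1+LB$ calls to \Prune and uses $O(w_*)$ other rounds. Each call has at most $K$
useful draws. Applying Lemma~\ref{lem:chernoff} to the sequence of all draws
shows that, with probability at least $1-\delta$, the number of rounds is
\[
  O\bigl((LBK+w_*)\log(n/\delta)/\rho\bigr).
\]

We next count queries. At each level, an attempt calls \Prune on blocks of total
length at most $W$. Apart from Line~\ref{line:filter}, it therefore makes
$O(LKW)$ queries in expectation. By Lemma~\ref{lem:discard}, the expected number
of discarded attempts in a phase is at most $w_*/W\le1$. Given its initial state,
a phase thus makes
\begin{equation}
\label{eq:phasecost}
  O(LKW+|A|w_*/W)
\end{equation}
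queries in expectation, apart from the filter in its last attempt. That filter
uses $O(|A|)$ queries and occurs only if the phase is shrinking.

Cut the sequence of phases into runs after each shrinking phase. Consider a run
that starts with $a$ candidates. Its window lengths double by
Lemma~\ref{lem:phases}, so they satisfy $\sum W\le a$ and $\sum w_*/W\le2$. Hence
the bounds~\eqref{eq:phasecost} and the last filter sum to $O(LKa)$ over the run,
on every execution. The value of $a$ falls by a factor of $1-\rho$ from one run to
the next. The expected total, including the final scan, is $O(LKn/\rho)$.

Finally, our choice of $L$ gives $B\le2\cdot2^{\sqrt{D\log(K)}}$ and
$K^{L+1}\le K^2\cdot2^{\sqrt{D\log(K)}}$. Since $K\le2\Lambda^3$ and
$D\le\Lambda+3$, each of $L$, $B$, $K$, $1/\rho$ and $w_*$ is at most
$\Lambda^{O(1)}2^{O(\sqrt{D\log(\Lambda)})}$.
\end{proof}

\section{Achieving Subpolynomial Error Dependence via Scaling}
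\label{sec:scaling}

The function $\tau|T|-f(T)$ is supermodular, but it need not be monotone, because
marginal gains can exceed $\tau$. We therefore approach the threshold from above.
When all marginal gains are at most $\tau+u$, the shortfall from $\tau+u$ is a
cost function. For $v>0$, define on subsets of $N\setminus S$
\[
  C_{S,u,v}(T)=\frac{(\tau+u)|T|-\Delta(T,S)}{v}.
\]
A saturated set for $v=u/2$ halves $u$, and its average gain is still at least
$\tau$. Only the last call incurs any error.

\begin{algorithm}[H]
\caption{\Scaled}
\textbf{Input:} evaluation oracle for $f$, budget $k$, threshold $\tau$, error
$\eps$, failure probability $\delta$
\begin{algorithmic}[1]
\State Compute $S$ by Lemma~\ref{lem:cdk} with failure probability $\delta/2$
\State Check its guarantees in one round, and stop if they fail
\State Set $u\gets\tau$ and $M\gets\max\{M_0,4/\eps\}$
\While{$u>\eps\tau$}
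  \State Update $S\gets S\cup\Hier(C_{S,u,u/2})$ and $u\gets u/2$
\EndWhile
\State Update $S\gets S\cup\Hier(C_{S,u,u})$ \label{line:last}
\If{$|S|>k$}
  \State Order $S$ as $s_1,s_2,\dots$ and keep the $k$ elements with largest
  $\Delta(s_i,\{s_1,\dots,s_{i-1}\})$
\EndIf
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $0<\eps<1$, $0<\delta\le1/2$ and $\lambda=\log(4/\eps)$. For some
\[
  h=\lambda^{O(1)}\cdot
  2^{O\left(\sqrt{\min\{\lambda,\,\log(n)\}\cdot\log(\lambda)}\right)}
  \le2^{O(\sqrt{\lambda\log(\lambda)})},
\]
the following holds for every nonnegative monotone submodular function. With
probability at least $1-\delta$, \Scaled solves the threshold problem in at most
$h\log(n/\delta)$ adaptive rounds. It makes at most $hn$ queries in expectation.
\end{theorem}

\begin{proof}
Assume that the first call succeeds. We maintain the invariant that
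$f(S)\ge\tau|S|$ and $\Delta(x,S)<\tau+u$ for all $x$. It holds for $u=\tau$ by
Lemma~\ref{lem:cdk}.

Under the invariant, the marginal costs of $C_{S,u,v}$ are nonnegative and
nondecreasing by submodularity. They are at most $(\tau+u)/v$ by monotonicity.
Every call has $u\le\tau$ and $v\ge\eps\tau/2$, so $C_{S,u,v}$ is $M$-bounded. A
saturated set $T$ for this function satisfies
\[
  \Delta(T,S)\ge(\tau+u-2v)|T|
  \qquad\text{and}\qquad
  \Delta(x,S\cup T)<\tau+u-v\quad\text{for all }x.
\]
For $v=u/2$, this restores the invariant with $u/2$ in place of $u$. On
Line~\ref{line:last} we have $v=u\le\eps\tau$. After that line,
$f(S)\ge(1-\eps)\tau|S|$ and all marginal gains are below $\tau$.

If $|S|\le k$, we are done. Otherwise, the marginal gains along the ordering sum
to $f(S)$, so the $k$ largest sum to at least $(1-\eps)\tau k$. By submodularity,
the value of the retained set is at least this sum. The selection takes one round
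and $O(n)$ queries.

There are at most $\lambda$ calls to \Hier. Each has $\Lambda=O(\lambda)$ and
$D=O(\min\{\lambda,\log(n)\})$. The complexity bounds follow from
Theorem~\ref{thm:saturate} with failure probability $\delta/(2\lambda)$ per call.
\end{proof}

\section{Using the Algorithms for Exact Thresholds and Hypergraphs}
\label{sec:applications}

For integer-valued functions, a sufficiently small error is the same as no error.
At this accuracy the bound $O(\log(n)/\eps)$ exceeds the $n$ rounds of a
sequential scan, while Theorem~\ref{thm:main} remains useful.

\begin{corollary}
\label{cor:exact}
If $f$ is integer-valued and $\tau$ is a positive integer, then the threshold
problem with $\eps=0$ can be solved with probability at least $1-1/n$ in
\[
  \log^{O(1)}(n\tau)\cdot2^{O\left(\sqrt{\log(n)\log\log(8n\tau)}\right)}
\]
rounds. The expected number of queries is at most $n$ times this bound.
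\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=1/(2n\tau)$ and $\delta=1/n$. The output
has $f(S)\ge\tau|S|-1/2$, so $f(S)\ge\tau|S|$ by integrality.
\end{proof}

In a hypergraph with $m\ge1$ nonempty edges, let $e(S)$ count the edges contained
in $S$. A set is \emph{independent} if $e(S)=0$. The maximal independent sets are
exactly the solutions of the threshold problem for $f(S)=m|S|-e(S)$ with
$\tau=m$, $k=n$ and $\eps=0$. Our algorithm does only simple work between rounds,
so it gives a bound on parallel time as well as on adaptivity.

\begin{corollary}
\label{cor:mis}
A randomized PRAM with polynomially many processors can find a maximal
independent set of any hypergraph with $n$ vertices and $m$ edges, with
probability at least $1-1/n$, in time
\[
  \log^{O(1)}(mn)\cdot2^{O\left(\sqrt{\log(n)\log\log(3mn)}\right)}.
\]
\end{corollary}

\begin{proof}
The function $C(S)=3n\cdot e(S)$ is a $3mn$-bounded cost function. A saturated set
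has $3n\cdot e(S)\le2n$, so it is independent. Every vertex outside it is blocked
and hence completes an edge, so it is maximal. Apply
Theorem~\ref{thm:saturate} with $\delta=1/n$.

Each round has $O(n)$ queries, and each query takes $O(\log(mn))$ time on $O(mn)$
processors. Between rounds, the algorithm samples random sequences, filters and
counts sets, and does arithmetic on numbers with $O(\log(mn))$ bits. These
operations take polylogarithmic time on polynomially many processors.
\end{proof}

\section{Lower Bound for Small Error}
\label{sec:lower}

We now show that the dependence on $\eps$ cannot be removed.

\begin{theorem}
\label{thm:lower}
Let $r\ge3$, $s=\lfloor n/r\rfloor\ge2(r+1)$ and $q=16r(r+1)$, and let
$0\le\eps\le q^{-(r+1)}$. There is a distribution over monotone submodular
functions on which every algorithm with $r-2$ rounds and $P$ queries solves the
threshold problem for $k=n$ and $\tau=1$ with probability at most
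\[
  2r(P+1)\exp\left(-\frac{s}{32(r+1)^2}\right).
\]
\end{theorem}

For $P=n^{O(1)}$, we can take $r$ to be a small constant times the minimum of
$\log(1/\eps)/\log\log(1/\eps)$ and $(n/\log(n))^{1/3}$. This gives the bound
stated in the introduction. In particular, exact thresholding needs
$\Omega((n/\log(n))^{1/3})$ rounds when the values are unrestricted.

Fix a set $X$ of $rs$ elements, and partition it uniformly at random into layers
$X_1,\dots,X_r$ of size $s$. Let $\sigma=1/(r+1)$, $a_i=q^{-i}$ and
$t_i=t_i(S)=|S\cap X_i|/s$. Starting from $\Phi_{r+1}=0$, define
\begin{align*}
  G_i&=a_i(t_i-i\sigma)_++\Phi_{i+1},\\
  F_i&=2a_i(t_i-i\sigma-\sigma/4)-2a_{i+1}\sum_{j>i}(1-t_j),\\
  \Phi_i&=\max\{G_i,F_i\}.
\end{align*}
The hard function is $f(S)=|S\cap X|-s\,\Phi_1(S)$. The term $G_i$ charges for
taking more than an $i\sigma$-fraction of layer $i$. If a query exceeds this quota
by enough, the linear term $F_i$ takes over and hides all later layers. The next
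lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}
\label{lem:valid}
Each $\Phi_i$ is supermodular, vanishes on $\emptyset$, and has marginals in
$[0,2a_i/s]$. Consequently, $f$ is nonnegative, monotone and submodular.
\end{lemma}

\subsection{Analysis of the Lower Bound}

Since $G_i\ge0$, the definition of $F_i$ gives
\begin{equation}
\label{eq:inactive}
  t_i\le i\sigma+\sigma/4\quad\Longrightarrow\quad\Phi_i=G_i.
\end{equation}
Call a set \emph{$i$-balanced} if $|t_j-t_{j'}|\le\sigma/4$ for all $j,j'\ge i$.

\begin{lemma}
\label{lem:hide}
There is a function $f^{(i)}$, determined by $X_1,\dots,X_i$, that agrees with $f$
on every $i$-balanced set.
\end{lemma}

\begin{proof}
We claim that every $i$-balanced set satisfies
\begin{equation}
\label{eq:hidden}
  \Phi_i=\max\{a_i(t_i-i\sigma)_+,\,F_i\}.
\end{equation}
If $t_i\le i\sigma+3\sigma/4$, then $t_j\le j\sigma$ for all $j>i$. Thus
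$\Phi_{i+1}=0$ by~\eqref{eq:inactive}, and the claim holds. Otherwise,
\[
  F_i-a_i(t_i-i\sigma)\ge a_i\sigma/4-2ra_{i+1}=2ra_{i+1}\ge\Phi_{i+1},
\]
where the last step uses Lemma~\ref{lem:valid}. In this case both sides
of~\eqref{eq:hidden} equal $F_i$.

Define $f^{(i)}$ by using the right side of~\eqref{eq:hidden} in place of $\Phi_i$.
The layers after $X_i$ then enter only through $\sum_{j>i}t_j$, which is
determined by the query and $X_1,\dots,X_i$.
\end{proof}

\begin{lemma}
\label{lem:wrong}
No $(r-1)$-balanced set solves the threshold problem.
\end{lemma}

\begin{proof}
Suppose that $S$ is $(r-1)$-balanced and $f(S)\ge(1-\eps)|S|$. Then
$s\,\Phi_1(S)\le\eps n\le2\eps rs$, so $\Phi_1(S)\le a_r\sigma/8$. Since
$\Phi_1\ge a_i(t_i-i\sigma)_+$, we have $t_i\le i\sigma+\sigma/8$ for every $i$.
By balance,
\[
  t_r\le t_{r-1}+\sigma/4\le r\sigma-5\sigma/8.
\]
Hence there is an element $x\in X_r\setminus S$, and $|S|<k$. Because
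$1/s\le\sigma/2$, adding $x$ leaves $t_r\le r\sigma$. Now~\eqref{eq:inactive}
applies at every level to both $S$ and $S\cup\{x\}$, and it gives the same value
$\Phi_1=\sum_{i<r}a_i(t_i-i\sigma)_+$ for both. Therefore
$\Delta(x,S)=1=\tau$, which violates Property~2 of
Definition~\ref{def:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the random bits of the algorithm. Consider an ideal run in which round $i$ is
answered by $f^{(i)}$, stopping after $P$ queries if necessary. Its queries in
round $i$ are determined by $X_1,\dots,X_{i-1}$, and its output is determined by
$X_1,\dots,X_{r-2}$.

Given $X_1,\dots,X_{i-1}$, the remaining layers form a uniformly random partition.
For a fixed set, the variables $t_j$ with $j\ge i$ therefore have a common mean.
By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, each
deviates from that mean by more than $\sigma/8$ with probability at most
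$2\exp(-s\sigma^2/32)$.

By a union bound, except with the probability stated in the theorem, every query
in each round $i$ is $i$-balanced and the output is $(r-1)$-balanced. On this
event the real run coincides with the ideal run by Lemma~\ref{lem:hide}, and its
output is not a solution by Lemma~\ref{lem:wrong}.
\end{proof}

\appendix

\section{Missing Analysis from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
We use a classical observation (see~\cite{Lov83}): if $F$ and $G$ are supermodular
and $F-G$ is nondecreasing, then $\max\{F,G\}$ is supermodular. To check it,
consider sets $Y$ and $Z$. If the same function attains the maximum at both, the
supermodular inequality is inherited from that function. Otherwise, say $F$
attains it at $Y$ and $G$ at $Z$. Then
\[
  F(Y)+G(Z)=G(Y)+G(Z)+(F-G)(Y)\le G(Y\cap Z)+F(Y\cup Z),
\]
which suffices.

We now use downward induction on $i$. Note that $\Phi_{i+1}$ depends only on the
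layers after $X_i$. The function $G_i$ is the sum of a convex function of
$|S\cap X_i|$ and $\Phi_{i+1}$, so it is supermodular. The function $F_i$ is
modular. An element of $X_i$ raises $F_i$ by $2a_i/s$ and $G_i$ by at most
$a_i/s$. An element of a later layer raises $F_i$ by $2a_{i+1}/s$ and $G_i$ by at
most that amount. Other elements change neither function. Thus $F_i-G_i$ is
nondecreasing, and $\Phi_i$ is supermodular.

Both $F_i$ and $G_i$ have marginals in $[0,2a_i/s]$, so their maximum does too.
Also $F_i(\emptyset)<0=G_i(\emptyset)$, so $\Phi_i(\emptyset)=0$. It follows that
$f$ is submodular with $f(\emptyset)=0$. Its marginal gains are at least
$1-2a_1>0$ on $X$ and zero elsewhere, so it is monotone and nonnegative.
\end{proof}

\end{document}
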